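# KERNEL SMOOTHING WITHOUT LOSS OF MINIMAXITY: CONDITIONAL CDF AND QUANTILE ESTIMATION WITH TWO OR MORE OBSERVATIONS PER CELL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing across covariate cells can be far better or far worse than splitting the sample. We show that, for conditional CDFs, the gain can be had without the loss. We assume a continuous response and at least two independent observations at each sampled covariate value, and we measure risk by Cramér–von Mises error averaged over the sample covariates. We construct an estimator that is exactly minimax at every sample size and has smaller risk than the frequency estimator for every such distribution. Its risk is also at most $1+\varepsilon$ times that of the best indicator-based product kernel estimator for mixed data, plus $O(\log n/n)$ for fixed $\varepsilon$ and a fixed number of covariates. No smoothness or moment conditions are needed. The results carry over to quantile functions under integrated squared coverage error. With one observation per cell the two properties are incompatible.

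## 1. Introduction

Covariates in economic data often sort the sample into many small cells. The frequency approach estimates a separate distribution in each. Li & Racine (2008) proposed instead to estimate conditional cumulative distribution functions (CDFs) and quantiles by smoothing across cells, on the grounds that the variance saved outweighs the bias incurred. Their simulations support this, but their limit theory does not display the saving, since the limiting variance is unaffected by the discrete smoothing parameters. A poor choice of these parameters can also be worse than sample splitting by an arbitrarily large factor. Can the data decide how to smooth, so that one obtains the benefit of the best kernel estimator and never does worse than by splitting the sample?

Later work has addressed the first half of this question. It builds on Hall, Racine & Li (2004) and includes Li, Lin & Racine (2013), who analyzed cross-validation for conditional CDFs, Chen, Li, Li & Li (2019), who treated quantiles with irrelevant covariates, and Conn & Li (2019), who gave an oracle inequality for kernel regression. Closer to the second half are Heiler & Mareckova (2021), who showed that smoothing four or more cell means improves on least squares in asymptotic risk, and Blanchard, Fermanian & Marienwald (2024), who approached an oracle combination of sample means as the effective dimension grows. None of these results gives exact finite-sample dominance over a nonparametric model.

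Exact dominance is classical for normal means. See James & Stein (1961), George (1986), who shrank towards several targets, and Leung & Barron (2006), who obtained oracle bounds. It can fail in other models, and Gutmann (1982) showed that there is no Stein effect on finite sample spaces. For a single continuous CDF, Aggarwal (1955) found the best invariant estimator, and its minimaxity is due to Yu & Chow (1991) and Yu (1992). Brown (1988) showed that it is inadmissible, by an improvement whose relative size vanishes as the sample grows.

The estimator proposed here has the following features when every cell contains at least two observations.

(i) It is exactly minimax over all continuous conditional distributions, for any number of cells and any cell sizes.

(ii) It nearly attains the risk of the best indicator-based kernel estimator, so its risk can be an arbitrarily small fraction of the minimax value.

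(iii) It adapts to irrelevant covariates however they are related to the relevant ones.

(iv) The same construction turns any estimator that is cross-fitted over cells into a minimax one.

To our knowledge, exact minimaxity and an oracle inequality have not previously been obtained together for distribution functions.

The construction starts from an exactly unbiased estimate of risk, and smooths only when the estimated saving is large. Such a pretest normally destroys minimaxity, because it sometimes smooths by mistake. We show that a mistake can occur only when the borrowed data overlap the distribution being estimated. That same overlap allows a small guaranteed improvement of the unsmoothed estimator. The main step is to prove that this improvement exceeds the expected cost of the mistakes at every distribution, however rare the overlap.

Section 2 defines the estimator and states the main theorem. Section 3 treats quantiles, and Section 4 gives three applications and two lower bounds. Section 5 concludes, and the proofs are in Appendix A.

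## 2. Estimating a Conditional CDF by Smoothing Across Cells

**2.1. The Frequency Benchmark.** Let $x_1,\dots,x_K$ be the distinct values among the covariates $X_1,\dots,X_n$. Cell $k$ is $I_k=\{i:X_i=x_k\}$ and has size $n_k$. The covariates may have continuous components, as when a cell consists of the bids in one auction. All expectations are conditional on the covariates.

**Condition (C1):** The responses $Y_1,\dots,Y_n$ are independent, and those in cell $k$ have a continuous CDF $F_k(y)=F(y|x_k)$.

An estimator $\hat F$ consists of measurable functions $\hat F_k(y)$ of the data that are nondecreasing in $y$ and take values in $[0,1]$. As is usual for this loss, mass at $\pm\infty$ is allowed. We write

$$\ell(H,F)=\int (H-F)^2dF,\qquad \mathrm{IMSE}(\hat F)=\frac1n\sum_{k=1}^K n_k\,E\,\ell(\hat F_k,F_k).\tag{1}$$

Let $N_k(y)=\sum_{i\in I_k}I(Y_i\le y)$. The frequency estimator $\bar F_k=N_k/n_k$ has IMSE $K/(6n)$. Aggarwal's estimator $d_k=(N_k+1)/(n_k+2)$ has the smaller IMSE $R_0/n$, where

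$$R_0=\sum_{k=1}^K\frac{n_k}{6(n_k+2)},\qquad \frac K{18}\le R_0<\frac K6.\tag{2}$$

We take $d$ as the benchmark.

**2.2. The Candidate Smoothers.** We are given $M$ candidate estimators $\hat F^1,\dots,\hat F^M$. The index $m$ is suppressed when no confusion can arise.

**Condition (C2):** Each candidate has the form

$$\hat F_k=(1-c_k)\bar F_k+c_kG_k,\qquad c_kG_k(y)=w_{k0}H_{k0}(y)+\sum_{i\notin I_k}w_{ki}H_{ki}(y|Y_i).\tag{3}$$

The weights are nonrandom and nonnegative, and $c_k=w_{k0}+\sum_{i\notin I_k}w_{ki}\le1$. The functions $H_{k0}$ and $H_{ki}(\cdot|y')$ are given CDFs. If $n_k=1$, then $c_k=0$.

When $c_k=0$, let $G_k$ be any fixed CDF. For $i\in I_k$ put $w_{ki}=(1-c_k)/n_k$.

**Condition (C3):** $\Lambda\ge1$ is a number such that $\sum_kn_kw_{ki}\le\Lambda$ for every candidate and every $i=1,\dots,n$.

Condition (C3) only names a quantity that can be computed from the design. Kernel estimators correspond to $w_{k0}=0$ and $H_{ki}(y|Y_i)=I(Y_i\le y)$. Other choices of $H_{ki}$ smooth the borrowed responses, while $H_{k0}$ accommodates an outside estimate.

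**2.3. Improving the Unsmoothed Estimator.** Consider one cell, with observations $Y_1,\dots,Y_\nu$ from $F$ and estimators $\bar F$ and $d$. Let $G$ be a given CDF. We define two corrections to $d$. The first is, up to a factor, Brown's (1988) correction averaged over $G$:

$$b^{B}(y)=\frac{G(y)-\nu^{-1}\sum_{i}G(Y_i)}{4(\nu+2)}.$$

The second is a James–Stein correction based on three quantiles of $G$. Shrinking finitely many coordinates of a function is an idea used for Gaussian processes by Privault & Réveillac (2008).

Fix a smooth function $\Psi$ supported in $[-1/10,1/10]$ with $\Psi(0)=1$. Fix a smooth $\chi:\mathbb R^3\to[0,1]$ that equals one for $|z|\le1/20$ and zero for $|z|\ge1/10$. For $s\in[0,1]$ and $j=1,2,3$ let

$$\alpha_j=\frac{j+s}5,\qquad y_j=G^{-1}(\alpha_j),\qquad Z_j=\bar F(y_j)-\alpha_j,\qquad v(z)=\frac{\chi(z)\,z}{1+\nu|z|^2}.$$

With $\eta$ a small universal constant, define

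$$b_s(y)=\eta\sum_{j=1}^3v_j(Z)\,\Psi''(d(y)-\alpha_j),\qquad b_G=\frac12\Big(b^B+\int_0^1b_s\,ds\Big).\tag{4}$$

Lemma A.3 shows that adding $b_G$ to $d$ never increases the risk. It strictly lowers the risk whenever the *overlap* $\tau(G,F)=\int F(1-F)\,dG$ is positive. Applying (4) in each cell, we obtain the fallback estimator

$$F_k^\circ=d_k+\frac1{MK}\sum_{m=1}^Mb_{G_k^m}.\tag{5}$$

**2.4. Choosing the Smoothing Parameters.** Let $r_i$ be the rank of $Y_i$ within its cell. For candidate $m$ compute

$$CV(m)=\sum_k\frac{(1-c_k)^2}6+\sum_{k:n_k\ge2}c_k^2\left[\sum_{i\in I_k}\Big(G_k(Y_i)-\frac{r_i-1}{n_k-1}\Big)^2-\frac{n_k}{6(n_k-1)}\right],\tag{6}$$

$$\hat t(m)=\sum_{k:n_k\ge2}c_k\int\frac{N_k(n_k-N_k)}{n_k(n_k-1)}\,dG_k.\tag{7}$$

The criterion (6) is exactly unbiased for $n\,\mathrm{IMSE}(\hat F^m)$. The statistic (7) is unbiased for the total overlap $t_m=\sum_kc_kE\,\tau(G_k,F_k)$.

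With $A$ a large universal constant, put

$$\kappa=\log(2MK\Lambda),\qquad T=A\big(\sqrt{\Lambda K\kappa}+\Lambda\kappa\big).$$

Candidate $m$ is *accepted* if

$$CV(m)\le R_0-T\quad\text{and}\quad\hat t(m)\ge T.\tag{8}$$

The proposed estimator $F^*$ is the accepted candidate with the smallest $CV$, ties being broken by index. If no candidate is accepted, then $F^*=F^\circ$.

**THEOREM 2.1.** *There are universal constants $\eta$, $A$ and $C$ such that the following hold under conditions (C1) to (C3).*

*(i) For all continuous $F_1,\dots,F_K$,*

$$\mathrm{IMSE}(F^*)\le R_0/n<\mathrm{IMSE}(\bar F),$$

*and the first inequality is strict if $t_m>0$ for some $m$. Every estimator has maximal IMSE at least $R_0/n$, so $F^*$ is minimax.*

*(ii) For all continuous $F_1,\dots,F_K$ and all $\varepsilon\in(0,1]$,*

$$\mathrm{IMSE}(F^*)\le(1+\varepsilon)\min_m\mathrm{IMSE}(\hat F^m)+\frac{C\Lambda\log(2M\Lambda/\varepsilon)}{\varepsilon n}.$$

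Appendix A contains the proof. The estimator does not depend on $\varepsilon$. The remainder in (ii) does not involve the number of cells except through $M$ and $\Lambda$, whereas the minimax risk is of order $K/n$.

**Remark 2.1.** We have not evaluated $\eta$ and $A$, and values traced from the proof would be conservative. The unrestricted minimizer of (6) needs neither constant. It satisfies (ii), by the first case in the proof of that part, but we do not claim that it is minimax.

## 3. Estimating Conditional Quantile Functions

Inverting an estimator $\hat F$ gives $\hat q_\alpha(x_k)=\inf\{y:\hat F_k(y)\ge\alpha\}\in[-\infty,\infty]$. In applications such as value at risk, what matters is how far the probability of falling below $\hat q_\alpha$ is from $\alpha$. We therefore use the integrated squared coverage error

$$\mathrm{ICE}(\hat q)=\frac1n\sum_kn_k\,E\int_0^1\big[F_k(\hat q_\alpha(x_k))-\alpha\big]^2d\alpha .$$

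Let $q^*$ and $\hat q^m$ be the inverses of $F^*$ and $\hat F^m$.

**THEOREM 3.1.** *Under (C1) to (C3), $\mathrm{ICE}(q^*)\le R_0/n$, and $q^*$ is minimax among all quantile estimators that are nondecreasing in $\alpha$. The cellwise sample quantiles have the larger error $K/(6n)$. Moreover, for all $\varepsilon\in(0,1]$,*

$$\mathrm{ICE}(q^*)\le(1+\varepsilon)\min_m\mathrm{ICE}(\hat q^m)+\frac{C\Lambda\log(2M\Lambda/\varepsilon)}{\varepsilon n}.$$

The theorem concerns the quantile function as a whole and makes no claim at a single level $\alpha$. When the fallback is used, $q_\alpha^*$ is infinite at levels too extreme for the cell size, as is the inverse of $d$.

## 4. Applications and Lower Bounds

In the three corollaries we assume (C1) and $n_k\ge2$ for all $k$.

**4.1. Mixed Categorical and Continuous Covariates.** Let $x$ have $p$ components. The indicator-based estimator of Li & Racine (2008) is

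$$\hat F_\gamma(y|x)=\frac{\sum_iI(Y_i\le y)K_\gamma(X_i,x)}{\sum_iK_\gamma(X_i,x)}.$$

Here $K_\gamma(x',x)$ is a product of $p$ factors, one for each component:

- $\lambda_s^{I(x_s\ne x_s')}$ for an unordered variable;
- $\lambda_s^{|x_s-x_s'|}$ for an ordered variable;
- $w((x_s-x_s')/h_s)/w(0)$ for a continuous variable.

We take $w$ to be a continuous, symmetric, log-concave density, such as the Gaussian or Epanechnikov kernel. The parameter $\gamma=(h,\lambda)$ ranges over all $h_s\in(0,\infty]$ and $\lambda_s\in[0,1]$, with $0^0=1$.

**COROLLARY 4.1.** *For every design there is a finite grid of values of $\gamma$, depending only on the covariates, for which $F^*$ is minimax and, for all $\varepsilon\in(0,1]$,*

$$\mathrm{IMSE}(F^*)\le(1+\varepsilon)\inf_\gamma\mathrm{IMSE}(\hat F_\gamma)+\frac{Cp\,8^p\log(n/\varepsilon)}{\varepsilon n}.$$

The infimum is over all $\gamma$, not only the grid. For fixed $p$, a minimax estimator is thus asymptotically at least as efficient as the best kernel estimator whenever the risk of the latter is of larger order than $\log n/n$.

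**4.2. Irrelevant Covariates.** For $S\subseteq\{1,\dots,p\}$, consider the estimator that pools all observations agreeing in the components $S$. These $2^p$ candidates have $\Lambda=1$. If $F(y|x)$ depends only on $x_S$, and $x_S$ takes $K_S$ values in the sample, then candidate $S$ has IMSE $K_S/(6n)$. Theorem 2.1 gives the following.

**COROLLARY 4.2.** *With these candidates $F^*$ is minimax. For every $S$ such that $F(y|x)$ depends only on $x_S$, and every $\varepsilon\in(0,1]$,*

$$\mathrm{IMSE}(F^*)\le(1+\varepsilon)\frac{K_S}{6n}+\frac{C\{p+\log(2/\varepsilon)\}}{\varepsilon n}.$$

For a single irrelevant covariate with $K$ levels, the risk is at most $C/n$, against a minimax value of at least $K/(12n)$.

**4.3. Arbitrary First-Stage Estimators.** Divide the cells into $V$ fixed groups. For each group, apply any method to the data in the other groups to obtain CDFs $\hat H_k$ for its cells. Conditionally on those data, $\hat H$ is a candidate for the group with $w_{k0}=1$ and $M=\Lambda=1$. Construct $F^*$ separately in each group and add the resulting bounds.

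**COROLLARY 4.3.** *The resulting estimator is minimax, and for all $\varepsilon\in(0,1]$ its IMSE is at most $(1+\varepsilon)\,\mathrm{IMSE}(\hat H)+CV\log(2/\varepsilon)/(\varepsilon n)$.*

**4.4. What Cannot Be Improved.**

**THEOREM 4.1.** *(i) Suppose that $n_k=1$ for all $k$. Every minimax estimator has IMSE greater than $1/600$ whenever the $F_k$ equal a common continuous CDF. The pooled empirical CDF then has IMSE $1/(6n)$.*

*(ii) Suppose that the $K$ cells have a common size $\nu\ge2$. There are $M=2^K$ candidates with $\Lambda=1$ such that, for every estimator $\hat F$, some continuous $F_1,\dots,F_K$ give $\min_m\mathrm{IMSE}(\hat F^m)=0$ and $\mathrm{IMSE}(\hat F)\ge(\log_2M)/(1920\,n)$.*

Part (i) shows that the restriction on singleton cells in (C2) cannot be dropped. Part (ii) shows that the order $\log M/n$ of the remainder cannot be improved in general, even by estimators that are not minimax.

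## 5. Conclusions

For a continuous response under Cramér–von Mises loss, the choice between sample splitting and kernel smoothing need not involve a trade-off. With two observations per cell, one estimator is exactly minimax and nearly as accurate as the best indicator-based kernel smoother. With one observation per cell this is impossible. It remains open to obtain practical constants and to treat risk averaged over the population distribution of the covariates.

## Appendix A: Proofs

The letters $c$ and $C$ denote positive universal constants that may change from line to line. We repeatedly use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality $P(\nu\|\bar F-F\|_\infty^2>x)\le2e^{-2x}$ for a sample of size $\nu$.

**Lemma A.1.** *Let $F$ be continuous.*

*(i) If $H:\mathbb R\to[0,1]$ is nondecreasing with inverse $q_\alpha$, then $\ell(H,F)=\int_0^1[F(q_\alpha)-\alpha]^2d\alpha$.*

*(ii) For a sample of size $\nu$ from $F$, any function $h$ and any fixed CDF $G$,*

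$$E\int h(N(y))(F-d)\,dF=0,\qquad E\int G(F-d)\,dF=\frac{\int G(2F-1)\,dF}{\nu+2}=\frac{\tau(G,F)}{\nu+2}.$$

*Proof.* Let $Y_0\sim F$ be independent of the sample, and put $U=F(Y_0)$.

(i) We have $(H(Y_0)-U)^2=U^2+2\int_0^1(\alpha-U)I(\alpha\le H(Y_0))\,d\alpha$. For each $\alpha$, the indicator equals $I(U\ge F(q_\alpha))$ almost surely. The expectation is therefore $1/3+\int_0^1\{[F(q_\alpha)-\alpha]^2-(1-\alpha)^2\}d\alpha$, as required.

(ii) Given $N(Y_0)=j$, the variable $U$ is the $(j+1)$th of $\nu+1$ uniform order statistics. Its mean is $(j+1)/(\nu+2)=d(Y_0)$, which gives the first identity. The others follow from $E(F-d)=(2F-1)/(\nu+2)$ and Fubini's theorem. □

**Lemma A.2.** *Every estimator has maximal IMSE at least $R_0/n$.*

*Proof.* As in Yu & Chow (1991), we find distributions on which the estimator is nearly a function of ranks.

For integers $j_0,\dots,j_n$, let $a_k(j_0,\dots,j_n)$ be the average of $\hat F_k(Y_0)$ when $Y_0,\dots,Y_n$ are independent and $Y_i$ is uniform on $[j_i,j_i+1)$. Fix $\delta>0$. Color each set of $n+1$ positive integers by the values $\lfloor a_k/\delta\rfloor$, listed over all $k$ and all orderings of the set. By Ramsey's theorem there is an infinite set on which, for distinct arguments, each $a_k$ is within $\delta$ of a function $\bar a_k\in[0,1]$ of their relative order.

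Take consecutive blocks $B_1<\dots<B_K$ of $J$ elements from this set, and let $F_k$ be uniform on $\bigcup_{j\in B_k}[j,j+1)$. Fix $k$ and draw $Y_0\sim F_k$. Let $\sigma$ be the relative order of $Y_0,\dots,Y_n$. Their integer parts are distinct with probability $1-O(n^2/J)$, and they determine $U=F_k(Y_0)$ to within $1/J$. Conditioning on the integer parts and using Jensen's inequality,

$$E\,\ell(\hat F_k,F_k)\ge E(\bar a_k(\sigma)-U)^2-C(\delta+n^2/J).$$

The order between cells is fixed, so $E(U|\sigma)=d_k(Y_0)$. Hence the first term is at least $E\,\ell(d_k,F_k)=1/(6(n_k+2))$. Let $J\to\infty$ and $\delta\to0$. □

**Lemma A.3.** *There are universal $\eta,c_0>0$ such that, for all $\nu\ge1$ and all CDFs $G$, the function $d+b_G$ is nondecreasing with values in $[0,1]$, and $\nu\|b_G\|_\infty^2\le1$. Moreover, for every continuous $F$, with $\tau=\tau(G,F)$ and $D=\ell(G,F)$,*

$$g(b_G):=\nu E\big[\ell(d,F)-\ell(d+b_G,F)\big]\ge\frac{c_0\,\tau}{1+\nu D}.$$

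*Proof.* The constants $C$ in this proof do not depend on $\eta$. Put $\Psi_j(u)=\Psi(u-\alpha_j)$ and $\phi_j=-\Psi_j''$.

Since $|v|\le\nu^{-1/2}$, for small $\eta$ the map $u\mapsto u-\eta\sum_jv_j\phi_j(u)$ is nondecreasing and fixes $0$ and $1$, and $\nu\|b_s\|_\infty^2\le1$. The function $b^B$ is nondecreasing, and $|b^B|\le1/(\nu+2)\le\min(d,1-d)$. The first two claims follow by averaging. Write $U_i=F(Y_i)$.

*Step 1: Brown's correction.* We have $\int(F-d)dF=\sum_i(U_i-\frac12)/(\nu+2)$ and $\mathrm{Cov}(G(Y_1),U_1)=\tau/2$. With $\bar G=\nu^{-1}\sum_iG(Y_i)$, Lemma A.1(ii) gives

$$E\int(G-\bar G)(F-d)\,dF=\frac{\tau}{2(\nu+2)}.$$

Jensen's inequality applied to $G(Y_1)=\int I(y\le Y_1)dG(y)$ gives $\mathrm{Var}\,G(Y_1)\le\tau$. Hence $E\int(G-\bar G)^2dF\le2\tau$, and

$$g(b^B)\ge\frac{\nu\tau}{8(\nu+2)^2}\ge\frac{\tau}{72\nu}.\tag{A.1}$$

*Step 2: an approximate Stein identity.* Fix $s$. Let $p_j=F(y_j)$, $\mu=EZ=(p_j-\alpha_j)_{j\le3}$ and $a(z)=(1+\nu|z|^2)^{-1}$. Differentiation gives

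$$|v|^2\le a/\nu,\qquad\|\nabla v\|\le Ca,\qquad\|\nabla^2v\|\le C\sqrt\nu\,a,\qquad\operatorname{div}v\ge a-C/\nu.$$

The last bound holds because $\operatorname{div}(az)=a(3-2\nu|z|^2a)\ge a$, while $a\le400/\nu$ for $|z|\ge1/20$.

Let $\zeta_j=\int\phi_j(d)(d-F)dF$, so that $g(b_s)=2\eta\nu E[v(Z)\cdot\zeta]-\nu E\int b_s^2dF$. We compare $\zeta$ with

$$\zeta_j^0=\int\phi_j(F)(\bar F-F)\,dF=\frac1\nu\sum_i\Phi_j(U_i),\qquad\Phi_j(u)=\int_0^1\phi_j(t)[I(u\le t)-t]\,dt.$$

Since $|\zeta-\zeta^0|\le C(\|\bar F-F\|_\infty^2+1/\nu)$, the DKW inequality gives $E|\zeta-\zeta^0|^2\le C/\nu^2$. Each $\Phi_j(U_1)$ is bounded and centered. Two integrations by parts give

$$E[\Phi_j(U_1)I(Y_1\le y_l)]=\int_0^1\phi_j(t)[\min(t,p_l)-tp_l]\,dt=\Psi_j(p_l)=I(j=l)+O(|\mu|).$$

Let $Z'$ be $Z$ with each $I(Y_1\le y_l)$ replaced by $p_l$, and put $\bar a=Ea(Z')\le1$. Then $Z'$ is independent of $Y_1$, has mean $\mu$, and satisfies $E|Z'-\mu|^2\le1/\nu$. Because $|Z-Z'|\le\sqrt3/\nu$, we have $a\le7a(Z')$ on the segment from $Z'$ to $Z$. Exchangeability and Taylor's theorem now yield

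$$\nu E[v(Z)\cdot\zeta^0]=\nu E[(v(Z)-v(Z'))\cdot\Phi(U_1)]\ge\bar a-\frac C\nu-C|\mu|\bar a-\frac{C\bar a}{\sqrt\nu}.$$

From $|\mu|^2\le2|Z'|^2+2|Z'-\mu|^2$ we get $|\mu|^2\bar a\le4/\nu$. So each of the last two terms is at most $C\sqrt{\bar a/\nu}$ in size. By the Cauchy–Schwarz inequality, the same bound holds for $\nu E|v(Z)||\zeta-\zeta^0|$. Therefore $\nu E[v(Z)\cdot\zeta]\ge\bar a/2-C/\nu$.

Also $\nu E\int b_s^2dF\le C\eta^2\bar a$, and $\bar a\ge(2+\nu|\mu|^2)^{-1}$ by Jensen's inequality. For small $\eta$ we conclude that

$$g(b_s)\ge\frac{\eta}{2(2+\nu|\mu|^2)}-\frac{C\eta}\nu.\tag{A.2}$$

*Step 3: small overlap.* Let $\pi_s=p_2(1-p_2)$, and suppose that $p_2\notin[0.1,0.9]$. Since $\alpha_2\in[0.4,0.6]$, the event $v(Z)\ne0$ forces $|\bar F(y_2)-p_2|\ge1/5$. The fourth central moment of $N(y_2)$ is at most $2\nu^2\pi_s$, so this event has probability at most $C\pi_s/\nu^2$. As $|b_s|\le C\eta$, we get $|g(b_s)|\le C\eta\pi_s/\nu$.

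If $p_2\in[0.1,0.9]$, then $\pi_s\ge0.09$ and we use (A.2). In both cases,

$$g(b_s)\ge\frac{\eta\,I(0.1\le p_2\le0.9)}{2(2+\nu|\mu|^2)}-\frac{C\eta\pi_s}\nu.\tag{A.3}$$

*Step 4: averaging over $s$.* We have $\int_0^1\pi_s\,ds\le5\tau$, and Lemma A.1(i) gives $\int_0^1|\mu|^2ds\le5D$. If $D\le1/200$, then $|\mu|^2\le10D\le1/20$ on a set of $s$ of measure at least $1/2$. On that set the indicator in (A.3) equals one.

Choose $\eta$ so small that the integral of the negative term in (A.3) is at most half of $\tau/(72\nu)$. Since $g$ is concave, (A.1) and (A.3) give

$$2g(b_G)\ge\frac\tau{144\nu}+\frac{\eta\,I(D\le1/200)}{40(1+\nu D)}.$$

The first term proves the lemma when $D>1/200$, and the second proves it otherwise. □

We now return to $K$ cells. Write $\|f\|^2=\sum_kn_k\int f_k^2dF_k$, and put

$$L_m=\|\hat F^m-F\|^2,\qquad R_m=EL_m,\qquad L^\circ=\|F^\circ-F\|^2.$$

Since $\bar F_k$ is unbiased and independent of $G_k$,

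$$R_m=\sum_k\Big[\frac{(1-c_k)^2}6+c_k^2n_kE\,\ell(G_k,F_k)\Big].\tag{A.4}$$

For $i\in I_k$ with $n_k\ge2$, define

$$\rho_i=F_k(Y_i)-\frac{r_i-1}{n_k-1},\qquad Q_k=\sum_{i\in I_k}\rho_i^2-\frac{n_k}{6(n_k-1)}.$$

In singleton cells set $\rho_i=Q_k=0$. The sum $Q=\sum_kQ_k$ does not depend on the candidate.

**Lemma A.4.** *For each $m$ we have $E\,CV(m)=R_m$. For each $m$ and $x\ge1$, with probability at least $1-Ce^{-x}$,*

$$(L_m-R_m)_++|CV(m)-Q-R_m|\le C\big(\sqrt{\Lambda R_mx}+\Lambda x\big),\tag{A.5}$$

$$|Q|+|L^\circ-R_0|+|\hat t(m)-t_m|\le C\big(\sqrt{\Lambda Kx}+\Lambda x\big).\tag{A.6}$$

*Proof.* We use the following result of Maurer (2006, Theorem 13); see also Boucheron, Lugosi & Massart (2013, Theorem 6.19). Let $S\ge0$ be a bounded function of independent variables, and let $\Delta_i$ be $S$ minus its infimum over the $i$th variable. If $\sum_i\Delta_i^2\le aS$, then

$$\log Ee^{\theta(S-ES)}\le\frac{a\theta^2ES}{2-a\theta},\qquad0\le\theta<2/a.\tag{A.7}$$

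If also $a\ge1$ and all $\Delta_i\le1$, then $P(S<ES-u)\le\exp\{-u^2/(2aES)\}$.

By (C3), the Cauchy–Schwarz inequality and $\sum_iw_{ki}\le1$, any numbers $u_k$ satisfy

$$\sum_{i=1}^n\Big(\sum_kn_kw_{ki}u_k\Big)^2\le\Lambda\sum_kn_ku_k^2.\tag{A.8}$$

Suppose that changing $Y_i$ changes $f_k(y)$ by at most $w_{ki}$. Then $S=\|f\|^2$ has $\Delta_i\le2\sum_kn_kw_{ki}(\int f_k^2dF_k)^{1/2}$, so (A.7) holds with $a=4\Lambda$. Taking $f=\hat F^m-F$ bounds $(L_m-R_m)_+$.

Next let $e_k=c_k(G_k-F_k)$, and define

$$S_1=\sum_k\sum_{i\in I_k}e_k(Y_i)^2,\qquad S_2=\sum_kc_k\sum_{i\in I_k}e_k(Y_i)\rho_i.$$

Expanding (6) and using (A.4) gives $ES_1\le R_m$ and

$$CV(m)-Q-R_m=\sum_k(c_k^2-1)Q_k+(S_1-ES_1)+2S_2.\tag{A.9}$$

Given $Y_i$, the variable $r_i-1$ is binomial with parameters $n_k-1$ and $F_k(Y_i)$. Hence $EQ_k=0$ and $ES_2=0$, which proves unbiasedness. We bound the three terms of (A.9) in turn.

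*First term.* The ratio $(r_i-1)/(n_k-1)$ lies between $\bar F_k(Y_i-)$ and $\bar F_k(Y_i)$, so $|\rho_i|\le\|\bar F_k-F_k\|_\infty$. By the DKW inequality, the independent variables $Q_k$ have uniformly exponential tails. Also $\sum_k(1-c_k^2)^2\le24R_m$. Bernstein's inequality gives the required bounds for this term and for $Q$.

*Second term.* Let $\hat e_k^2=n_k^{-1}\sum_{i\in I_k}e_k(Y_i)^2\le1$. The function $e_l$ does not depend on cell $l$. Hence, for $S_1$ and $i\in I_l$,

$$\Delta_i\le e_l(Y_i)^2+2\sum_{k\ne l}n_kw_{ki}\hat e_k\le3\Lambda.$$

By (A.8), $\sum_i\Delta_i^2\le10\Lambda S_1$. Both of Maurer's bounds therefore apply to $S_1/(3\Lambda)$ with $a=10/3$.

*Third term.* For a fixed $f$ with $|f|\le3/2$, the sum $\sum_{i\in I_k}f(Y_i)\rho_i$ is $n_k$ times a U-statistic with the centered kernel $f(Y_i)[F_k(Y_i)-I(Y_j<Y_i)]$. Following Hoeffding (1963), write the U-statistic as an average of means of $\lfloor n_k/2\rfloor\ge n_k/3$ independent terms. Jensen's inequality and the bound $e^u\le1+u+u^2$ for $|u|\le1$ give

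$$E\exp\Big(\theta\sum_{i\in I_k}f(Y_i)\rho_i\Big)\le\exp\Big(3\theta^2n_k\int f^2dF_k\Big),\qquad|\theta|\le2/9.\tag{A.10}$$

We now decouple the cells, as in Rudelson & Vershynin (2013). By (3), $e_k=Ee_k+\sum_{l\ne k}e_{kl}$, where $e_{kl}$ is the centered contribution of cell $l$. For a uniformly random set $J$ of cells, put

$$f_k^J=I(k\in J)\Big(\tfrac12Ee_k+\sum_{l\notin J}e_{kl}\Big).$$

Then $|f_k^J|\le3/2$ and $e_k=4E_Jf_k^J$. For each $J$, orthogonality gives $E\|f^J\|^2\le E\|e\|^2\le R_m$.

Apply Jensen's inequality over $J$, then (A.10) conditionally on the cells outside $J$, and then (A.7) with $a=4\Lambda$. For $|\theta|\le1/(18\sqrt\Lambda)$ this gives

$$Ee^{\theta S_2}\le E\exp(48\theta^2\|f^J\|^2)\le\exp(96\theta^2R_m).$$

Chernoff's bound completes the proof of (A.5).

*The remaining terms of (A.6).* The DKW and Bernstein inequalities give $|\|d-F\|^2-R_0|\le C(\sqrt{Kx}+x)$ with the required probability. By Lemma A.3, $\|F^\circ-d\|\le1$. Hence $|L^\circ-\|d-F\|^2|\le2\|d-F\|+1$, which gives the bound for $L^\circ$.

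Finally, $\hat t(m)$ is the sum of the nonnegative terms

$$\frac{w_{kl}}{n_k(n_k-1)}\int I(Y_i\le y<Y_j)\,dH_{kl}(y|Y_l),\tag{A.11}$$

over cells $k$, distinct $i,j\in I_k$, and $l\in\{0,1,\dots,n\}\setminus I_k$. For $l=0$ there is no $Y_l$. The terms that involve a given $i\in I_k$ always sum to at most

$$\beta_i=\frac2{n_k}+\sum_{k'}w_{k'i}\le3\Lambda.$$

By (A.8), $\sum_i\beta_i^2\le10\Lambda K$. The bounded differences inequality finishes the proof. □

**Lemma A.5.** *For each $m$, (i) $R_0-R_m\le2t_m$, and (ii) $P(\hat t(m)\ge28\Lambda)\le t_m^4$.*

*Proof.* (i) We have $\ell(\hat F_k,F_k)\ge\ell(d_k,F_k)-2\int(\hat F_k-d_k)(F_k-d_k)dF_k$. The difference $\hat F_k-d_k$ is $c_kG_k$ plus a function of $N_k$. By Lemma A.1(ii), the integral has expectation $c_kE\tau(G_k,F_k)/(n_k+2)$. Multiply by $n_k$ and sum.

(ii) We use the disjointness argument of Erdős & Tetali (1990). Let $\Pi$ be the sum of the products of ordered quadruples of terms (A.11) that involve pairwise disjoint sets of observations. By independence, $E\Pi\le t_m^4$.

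Any three terms involve at most nine observations, so the terms disjoint from them sum to at least $\hat t(m)-27\Lambda$. Choosing the four terms one after another gives $\Pi\ge(\hat t(m)-27\Lambda)_+^4$. Markov's inequality and $\Lambda\ge1$ give the claim. □

**Proof of Theorem 2.1(i).** The constants $c$ and $C$ in this part do not depend on $A$.

We first bound the gain of the fallback. Write $\tau_k=\tau(G_k,F_k)\le1$ and $D_k=\ell(G_k,F_k)$. The Cauchy–Schwarz inequality and (A.4) give

$$t_m^2\le\sum_kE\frac{\tau_k^2}{1+n_kD_k}\cdot\sum_kc_k^2(1+n_kED_k)\le(K+R_m)\sum_kE\frac{\tau_k}{1+n_kD_k}.$$

Since $G_k$ is independent of cell $k$, Lemma A.3 applies conditionally on it. By (5) and convexity of the loss,

$$EL^\circ\le R_0-\sum_m\frac{c_0\,t_m^2}{MK(K+R_m)}.\tag{A.12}$$

We next bound the cost of mistakes. Let $\mathcal A_m$ be the event that $m$ is accepted, and put $h_m=E[(L_m-L^\circ)_+I(\mathcal A_m)]$. Then

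$$E\|F^*-F\|^2\le EL^\circ+\sum_mh_m.\tag{A.13}$$

Fix $m$, and define

$$\xi=(L_m-R_m)_++|CV(m)-R_m|+|L^\circ-R_0|,\qquad z=T+(R_m-R_0)_+.$$

On $\mathcal A_m$, the first condition in (8) implies both $L_m-L^\circ\le\xi-T$ and $\xi\ge R_m-R_0+T$. So on $\mathcal A_m\cap\{L_m>L^\circ\}$ we have $\xi\ge z$.

Take $A\ge41$, so that $T\ge28\Lambda$. The second condition in (8), the Cauchy–Schwarz inequality and Lemma A.5(ii) give

$$h_m\le t_m^2\,\{E[\xi^2I(\xi\ge z)]\}^{1/2}.\tag{A.14}$$

For $u\ge z$ we have $K+R_m\le2K+u$. Lemma A.4 and the definition of $T$ therefore give

$$P(\xi\ge u)\le C\exp\Big\{-c\min\Big(\frac{u^2}{\Lambda K},\frac u\Lambda\Big)\Big\}\le Ce^{-cA\kappa u/T}.$$

For large $A$, integration yields $E[\xi^2I(\xi\ge z)]\le Cz^2e^{-cA\kappa z/T}$. Since $K+R_m\le3Kz$, (A.14) implies, with a new $c$,

$$h_m\le\frac{t_m^2}{MK(K+R_m)}\cdot CMK^2z^2e^{-cA\kappa z/T}.$$

For large $A$ the second factor decreases in $z\ge T$. Using $T\le2A\Lambda K\kappa$ and $MK^4\Lambda^2\le e^{4\kappa}$, its value at $z=T$ is at most $CA^2\kappa^2e^{(4-cA)\kappa}$. Because $\kappa\ge\log2$, a universal choice of $A$ makes this at most $c_0/2$.

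Combining this with (A.12) and (A.13),

$$E\|F^*-F\|^2\le R_0-\sum_m\frac{c_0\,t_m^2}{2MK(K+R_m)}.$$

Together with (2) and Lemma A.2, this proves (i). □

**Proof of Theorem 2.1(ii).** The constant $A$ is now fixed. Let $W$ be the smallest $x\ge1$ for which (A.5) and (A.6) hold for all $m$. A union bound gives $EW\le C\log(2M)$. Put $\omega=\sqrt{\Lambda W}$ and $L^*=\|F^*-F\|^2$. Let $m_*$ minimize $R_m$, with minimum $R_*$.

By (A.5), $\sqrt{L_m}\le\sqrt{R_m}+C\omega$ for all $m$. We also use the elementary fact that, for nonnegative numbers,

$$a^2\le b^2+C(a+b)\omega+C\omega^2\quad\text{implies}\quad a\le b+C'\omega.\tag{A.15}$$

*Case 1: $m_*$ is accepted.* The selected index $\hat m$ has $CV(\hat m)-Q\le CV(m_*)-Q$. By (A.5) and (A.15), $\sqrt{R_{\hat m}}\le\sqrt{R_*}+C\omega$. Hence $\sqrt{L^*}\le\sqrt{R_*}+C\omega$.

*Case 2: $m_*$ is not accepted.* Either $F^*=F^\circ$, or the selected candidate has $CV(\hat m)\le R_0$. In both cases (A.5), (A.6), (A.15) and $K\le18R_0$ give

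$$\sqrt{L^*}\le\sqrt{R_0}+C\omega.$$

Since $m_*$ is not accepted, either $CV(m_*)>R_0-T$ or $\hat t(m_*)<T$. Using Lemma A.5(i) in the latter case, both alternatives imply

$$R_0\le R_*+2T+C(\sqrt{R_0}+\sqrt{R_*})\,\omega+C\omega^2.$$

As $T\le C(\sqrt{R_0\Lambda\kappa}+\Lambda\kappa)$, applying (A.15) with $\omega+\sqrt{\Lambda\kappa}$ in place of $\omega$ yields

$$\sqrt{R_0}\le\sqrt{R_*}+C\omega+C\sqrt{\Lambda\kappa}.$$

For $\delta\in(0,1]$ we have $\log K\le\delta^2K/\Lambda+\log(\Lambda/\delta^2)$, and so

$$\sqrt{\Lambda\kappa}\le\delta\sqrt{18R_0}+\sqrt{2\Lambda\log(2M\Lambda/\delta)}.$$

Take $\delta$ to be a small universal multiple of $\varepsilon$, and move the term in $\sqrt{R_0}$ to the left side.

In both cases we obtain

$$\sqrt{L^*}\le(1+\varepsilon/8)\sqrt{R_*}+C\omega+C\sqrt{\Lambda\log(2M\Lambda/\varepsilon)}.$$

Square this, using $(a+b)^2\le(1+\varepsilon/2)a^2+3b^2/\varepsilon$ and $(1+\varepsilon/2)(1+\varepsilon/8)^2\le1+\varepsilon$. Taking expectations and dividing by $n$ proves (ii). □

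**Proof of Theorem 3.1.** By Lemma A.1(i), the ICE of an inverse equals the IMSE of the estimator being inverted. Every nondecreasing $\alpha\mapsto q_\alpha$ agrees almost everywhere with the inverse of $H(y)=\int_0^1I(q_\alpha\le y)\,d\alpha$. All claims now follow from Theorem 2.1. □

**Proof of Corollary 4.1.** We first show that $\Lambda=8^p$ works for every $\gamma$ and every design. Fix an observation $i$ and a component $s$. We partition the values of that component into blocks $B$. Let $u_B$ be the supremum of the kernel factor between $X_{is}$ and points of $B$, and let $v_B$ be its infimum between two points of $B$. We claim that the blocks can be chosen so that $\sum_{B:u_B>0}u_B/v_B\le8$.

For an unordered variable, or when $\lambda_s\in\{0,1\}$ or $h_s=\infty$, use $\{X_{is}\}$ and its complement. The sum is then at most $2$.

Otherwise, let $\delta$ be the distance at which the factor equals $1/2$, and use the intervals $X_{is}+[j\delta,(j+1)\delta)$ for $j\in\mathbb Z$. Then $v_B\ge1/2$. By log-concavity the factor at distance $j\delta$ is at most $2^{-j}$ for integers $j\ge0$, so $\sum_Bu_B\le4$. This proves the claim.

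Now take a product $B$ of such blocks that contains $n_B$ observations, and let $u_B$ and $v_B$ be the corresponding products. For $X_j\in B$ we have $K_\gamma(X_i,X_j)\le u_B$ and $\sum_lK_\gamma(X_l,X_j)\ge n_Bv_B$. So $B$ contributes at most $u_B/v_B$ to $\sum_kn_kw_{ki}$, and nothing if $u_B=0$. The total is at most $8^p$.

To construct the grid, fix $s$ and sum the $s$th factor over all pairs of cells. Each summand is nondecreasing in the smoothing parameter, and the sum lies in $[0,n^2]$. Group the parameter values by the integer part of $n^2$ times this sum, and keep one value from each group. Within a group, every summand varies by at most $n^{-2}$. The product grid has $M\le(n^4+1)^p$ points.

The denominators of $\hat F_\gamma$ are at least one at the sample covariates. Hence every $\hat F_\gamma$ is uniformly within $2p/n$ of a grid estimator. Apply Theorem 2.1 with $\varepsilon/3$, followed by the triangle inequality for $\sqrt{\mathrm{IMSE}}$. □

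**Proof of Theorem 4.1.** (i) By Theorem 2.1 the minimax value is $1/18$. Let $\hat F$ be minimax, let $F$ be the common CDF, and put $\delta_k=\|\hat F_k-F\|_\infty$. Since $\hat F_k$ is nondecreasing with values in $[0,1]$, we have $\ell(\hat F_k,F)\ge\delta_k^3/3$.

Split the line into $J$ intervals of $F$-probability $1/J$. Independently for each $k$, let $F_k$ be $F$ conditioned on a uniformly chosen interval. Under this prior the sample is marginally i.i.d. from $F$.

For a new draw $Y_0\sim F_k$, the variable $F_k(Y_0)$ is uniform and independent of the chosen interval. That interval determines $F(Y_0)$ to within $1/J$. Hence $E[F(Y_0)-F_k(Y_0)]^2\to1/6$ as $J\to\infty$.

The Bayes risk of $\hat F$ is at most $1/18$. The triangle inequality therefore gives, under i.i.d. sampling from $F$,

$$\Big(n^{-1}\sum_kE\delta_k^2\Big)^{1/2}\ge6^{-1/2}-18^{-1/2}.$$

By Jensen's inequality, the IMSE at $F$ is at least $(6^{-1/2}-18^{-1/2})^3/3>1/600$.

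(ii) Let $P_0$ be the uniform CDF on $[0,1]$, and let $P_1$ have density $1+\delta(2y-1)$ there, where $\delta=1/(2\sqrt\nu)$. The candidates are the $2^K$ nonrandom assignments of $P_0$ or $P_1$ to the cells. Draw the truth uniformly from these assignments, so that the best candidate has zero risk.

Both densities are at least $1/2$, and $\int_0^1(P_1-P_0)^2dy=\delta^2/30$. Hence $\ell(H,P_0)+\ell(H,P_1)\ge\delta^2/120$ for every $H$.

The chi-squared divergence between the $\nu$-fold products is $(1+\delta^2/3)^\nu-1<1$, so their total variation distance is at most $1/2$. The other cells carry no information about cell $k$. The Bayes risk in each cell is therefore at least $\delta^2/480=1/(1920\nu)=K/(1920n)$. □
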